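# An SMO Algorithm Can Fail on an Open Set of Training Data Under Nested Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin [12] proved that SMO with the maximal violating pair is asymptotically convergent for every positive semidefinite kernel. We show that this theorem does not survive the addition of bounds on nested partial sums, although its descent lemma does. With five such constraints and suitable parameters, the algorithm in exact arithmetic converges to a non-optimal point on an open set of linear-kernel training data of very high dimension. Singularity of the kernel matrix is essential: if the bounds are nonzero, the algorithm converges for almost every positive definite matrix. It also converges on all rational input. The smallest failure has exactly six variables and three nested constraints.

## I. Introduction

Let $x_1,\ldots,x_l$ be training vectors with labels $y_i=\pm1$, and put $K_{ij}=\phi(x_i)^T\phi(x_j)$ and $Q_{ij}=y_iy_jK_{ij}$. Divide the indices into batches $T_0,\ldots,T_r$, and let $S_m=T_0\cup\cdots\cup T_{m-1}$. For $C>0$ we consider

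$$
\begin{aligned}
\min_\alpha\quad & f(\alpha)=\tfrac12\alpha^TQ\alpha-\textstyle\sum_i\alpha_i\\
&0\le\alpha_i\le C,\qquad y^T\alpha=0,\\
&L_m\le s_m(\alpha)\equiv\textstyle\sum_{i\in S_m}y_i\alpha_i\le U_m,\quad m=1,\ldots,r.
\end{aligned}\tag{1}
$$

The bounds $L_m,U_m$ of the $r$ *nested constraints* may be infinite. For $r=0$, (1) is the usual dual of the support vector machine (SVM). For $-L_m=U_m=c_m$, it is the dual of an SVM in which batch $T_m$ has its own bias $b_m$ and the penalty $\sum_m c_m|b_m-b_{m-1}|$ is added. One-sided bounds equal to zero give ordinal regression with ordered thresholds, which Chu and Keerthi [3] solve by SMO.

Sequential minimal optimization (SMO) [15] changes two variables per iteration, and Keerthi et al. [9] choose the two that most violate optimality. For $r=0$, Keerthi and Gilbert [8] proved finite termination under every positive tolerance. Lin [11] proved asymptotic convergence when the two by two principal submatrices of $Q$ are nonsingular. In [12] he removed that assumption by showing that some $\sigma>0$ always satisfies

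$$f(\alpha^{k+1})\le f(\alpha^k)-\frac\sigma2\|\alpha^{k+1}-\alpha^k\|^2\quad\text{for all }k.\tag{2}$$

Later work covers more selection rules [2] and gives rates [13]. Single steps can make arbitrarily little progress [16], but for $r=0$ this never prevents convergence. Convergent methods for general linear constraints, such as [17], select their working sets differently.

The algorithm extends directly to (1). Write $\beta_i=y_i\alpha_i$ and

$$v_i(\alpha)\equiv-y_i\nabla f(\alpha)_i=y_i-(K\beta)_i.$$

A step of length $t$ on the pair $(i,j)$ adds $t$ to $\beta_i$ and subtracts $t$ from $\beta_j$. We call $i$ the *receiver* and $j$ the *sender*. The pair is *admissible* if a short step is feasible, and its *violation* is $v_i-v_j$. Let $g(\alpha)$ be the largest violation of an admissible pair, or zero if none is positive. SMO stops if $g(\alpha^k)=0$. Otherwise it takes an admissible pair with violation $g(\alpha^k)$ and minimizes $f$ exactly over the feasible lengths. A step is *full* if it has the largest feasible length. We say that SMO *converges* if it stops or all its limit points are optimal, and that it *fails* otherwise.

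In the variables $\beta$, the feasible set is a submodular base polytope [7], as it is for $r=0$. Pairs therefore still certify optimality, and (2) also remains true. One might expect the theorem of [12] to carry over. The purpose of this paper is to show that it does not, and that singular Hessians, harmless in [12], now make a difference.

- With $r=5$ and the linear kernel, SMO started at zero fails on an open set of training data. This holds for almost all bounds in an open set and all large $C$, if the tie at $\alpha=0$ is broken by smallest index (Theorem II.5).
- For fixed nonzero bounds, $C$ and starting point, SMO converges for almost every positive definite $Q$ (Theorem II.8).
- SMO can fail with $l=6$, $r=3$ and a positive diagonal $Q$ (Theorem II.2). It cannot fail if $l\le5$, if $r\le2$, or if the input is rational (Theorem II.7).

The arithmetic behind the examples comes from network flows. Ford and Fulkerson [6] showed that badly chosen augmenting paths can continue forever. Our small example follows the augmentation pattern of Zwick [18], and Backman and Huynh [1] simulated Euclid's algorithm by augmentations. In those examples an adversary chooses the steps. Here the gradient must choose them, and in Theorem II.5 it must keep doing so under every small perturbation of the training vectors.

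## II. Main Results

Let $t_k$ be the length of step $k$, let $f^*$ be the optimal value, and put $a_{ij}=K_{ii}+K_{jj}-2K_{ij}$. Unit vectors are denoted by $e_i$. Along the selected pair, $f$ equals

$$f(\alpha^k)-g(\alpha^k)t+a_{ij}t^2/2.\tag{3}$$

Hence $a_{ij}t_k\le g(\alpha^k)$, with equality if the step is not full.

**Lemma II.1** *For every feasible $\alpha$ and every step,*

$$f(\alpha)-f^*\le \frac{lC}{2}\,g(\alpha),\qquad f(\alpha^k)-f(\alpha^{k+1})\ge\frac{t_k}{2}\,g(\alpha^k).\tag{4}$$

*Moreover, (2) holds for some $\sigma>0$.*

*Proof:* Let $\Delta=\beta^*-\beta$, where $\beta^*$ is optimal, and list the indices batch by batch. Take the first $i$ with $\Delta_i>0$ and the first $j$ with $\Delta_j<0$. Subtract $\tau(e_i-e_j)$ from $\Delta$, where $\tau=\min(\Delta_i,-\Delta_j)$, and repeat until $\Delta=0$.

Each subtraction moves every entry of $\Delta$, and every sum over an $S_m$, weakly towards zero without passing it. So all pairs used are admissible at $\alpha$. The numbers $\tau$ add up to at most $lC/2$, and convexity gives $f(\alpha)-f^*\le v^T(\beta^*-\beta)\le lCg(\alpha)/2$.

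The second inequality follows from (3). For (2) we use the two cases of [12]. If $a_{ij}>0$, the decrease is at least $a_{ij}t_k^2/2$. If $a_{ij}=0$, then $\phi(x_i)=\phi(x_j)$ and $g(\alpha^k)=y_i-y_j=2$, so the decrease is at least $t_k^2/C$. ■

### A. An example with six variables

**Theorem II.2** *There is a problem (1) with $l=6$, $r=3$, rational data and a positive diagonal $Q$, and an irrational starting point, for which every maximal violating pair is unique and the iterates tend to a non-optimal point.*

*Proof:* Take $y=(1,-1,1,-1,1,-1)$, the batches $\{1,2\},\{3\},\{4\},\{5,6\}$, and

$$Q=\tfrac1{12}\operatorname{diag}(3,2,3,3,2,3),\qquad C=4,\qquad -L_m=U_m=1.$$

Put $\bar\alpha=(2,3,2,2,3,2)$ and $\rho=\bar\alpha-\alpha$. Then $y_iv_i=\frac12+Q_{ii}\rho_i$. While $\rho\ge0$, the largest $v_i$ belongs to the odd index with the largest $Q_{ii}\rho_i$, and the smallest to the even index with the largest $Q_{ii}\rho_i$. The violation of an odd-even pair is at least one throughout this region, so the steps below are full.

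The nested constraints say that $z\in[0,2]^3$, where

$$z\equiv(1+s_1,\,1-s_2,\,1+s_3)=(\rho_2-\rho_1,\ \rho_1-\rho_2+\rho_3,\ \rho_2+\rho_4-\rho_1-\rho_3).$$

Let $p,q\in(0,1]$ be distinct with $\max(p,q)<2\min(p,q)$, and suppose that

$$\rho=\rho(p,q)\equiv(q,\,p+q,\,p,\,q,\,p+q,\,p).$$

This point is feasible and has $z=(p,0,q)$. Since $2(p+q)>3\max(p,q)$, the unique maximal violating pair is $(5,2)$. It moves $z$ in the direction $(-1,1,-1)$, with length $\min(p,q)$.

*Case 1:* $p<q$. Now $\rho=(q,q,p,q,q,p)$ and $z=(0,p,q-p)$. The unique choice is $(1,4)$, which moves $z$ in the direction $(1,-1,0)$ with length $p$. The result is $\rho(p,q-p)$.

*Case 2:* $p>q$. Now $\rho=(q,p,p,q,p,p)$ and $z=(p-q,q,0)$. The unique choice is $(3,6)$, which moves $z$ in the direction $(0,-1,1)$ with length $q$. The result is $\rho(p-q,q)$.

Start at $\rho(\theta,1)$ with $\theta=(\sqrt5-1)/2$. After $2k$ steps, $\{p,q\}=\{\theta^k,\theta^{k+1}\}$, so $\alpha^k\to\bar\alpha$. At $\bar\alpha$ the pair $(1,2)$ is admissible and has violation one. ■

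For $Q=0$ the same run is valid, with ties. A linear function on a base polytope is polyhedral M-convex. So long-step steepest descent for such functions need not terminate under arbitrary tie-breaking, a question raised by Oki and Shioura [14].

### B. Failure on an open set

The example above needs three gradient values in each class to agree exactly in the limit. To make the failure stable, we let the selection rule itself restore that agreement. We first give a periodic schedule of steps that runs Euclid's algorithm. We then construct data that force SMO to follow the schedule.

Let $r=5$ and $-L_m=U_m=c_m$, where $c$ lies in

$$\Omega=\{c:\ 1<c_5<2,\quad c_5<c_1<2c_5,\quad 2c_5<c_2,c_3,c_4<3c_5\}.$$

Put $z_m=c_m+(-1)^ms_m$. The nested constraints are $0\le z_m\le2c_m$, and $z=c$ at $\alpha=0$.

A step between two batches adds to $z$ a multiple of a pattern of alternating signs on an interval of coordinates. Every such pattern corresponds to a sender batch and a receiver batch. We call the pattern a *move*, and execute it until one of the decreasing coordinates reaches zero.

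When $z_2=z_4=0$, define two operations of two moves each:

$$
\begin{aligned}
\mathrm{Add}_1:&\quad[-,+,0,0,0],\ [+,-,+,0,0];\\
\mathrm{Sub}_1:&\quad[-,+,-,0,0],\ [+,-,0,0,0].
\end{aligned}
$$

The first replaces $z_3$ by $z_3+z_1$, and the second replaces it by $\max(z_3-z_1,0)$. Both restore the other coordinates. Their mirror images $\mathrm{Add}_5$ and $\mathrm{Sub}_5$ use $z_5$ in place of $z_1$.

Suppose $z=(X,0,0,0,Y)$ with $0<Y\le X\le2Y$. The following program $P$ has 17 moves.

| Operation | Length of each move | $z_3$ afterwards |
|---|---|---|
| $\mathrm{Add}_5$, three times | $Y$ | $3Y$ |
| $\mathrm{Sub}_1$ | $X$ | $3Y-X$ |
| $\mathrm{Sub}_1$ | $\min(X,3Y-X)$ | $\max(3Y-2X,0)$ |
| $\mathrm{Add}_1$ | $X$ | $\max(3Y-X,X)$ |
| $\mathrm{Sub}_5$ | $Y$ | $Y'\equiv\max(2Y-X,X-Y)$ |
| $[-,0,0,0,0]$ | $X$ | $Y'$ |
| $[0,+,-,0,0],\ [+,-,0,0,0]$ | $Y'$ | $0$ |

It ends at $(Y',0,0,0,Y)$ with $Y'\le Y\le2Y'$. The mirror image of $P$ then leads to $(Y',0,0,0,Y'')$ with $Y''\le Y'\le2Y''$, which has the original form.

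Let $M=10^{77}$ and $N=36+M$, and number the moves as follows.

- Moves $0,1,2$ have a single minus sign and empty $z_2,z_3,z_4$.
- Moves $3,\ldots,36$ are $P$ and its mirror image.
- Moves $37,\ldots,N$ are *idle*. They alternate between $[0,0,0,+,-]$ and $[0,0,0,-,+]$.

The successor of move $n$ is $n^+=n+1$, except that $N^+=3$. Starting from $z=c$, the first *round* executes moves $0,\ldots,N$, and every later round executes $3,\ldots,N$. The *scale* $Y$ of a round is the value of $z_5$ at its start. Let $n_k$ and $t_k$ be the move and the length at step $k$ of this schedule.

**Lemma II.3** *For $c\in\Omega$, the schedule never reaches a bound $z_m=2c_m$. In a round of scale $Y$, all lengths lie in $[Y/4,3Y]$, and moves $36,\ldots,N$ all have length equal to the next scale. For almost every $c\in\Omega$, $\sum_kt_k<\infty$.*

*Proof:* The table gives the statements about lengths. It also gives $z_1\le c_1$, $z_5\le c_5$ and $z_2,z_3,z_4\le3c_5$ at all times.

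Put $p=X-Y$ and $q=2Y-X$, so that $Y=p+q$. The map $(X,Y)\mapsto(Y,Y')$ becomes

$$(p,q)\mapsto(\min(p,q),\,|p-q|),$$

which is the subtractive form of Euclid's algorithm. For irrational $p/q$, let $d_0>d_1>\cdots$ be its remainders and $\kappa_j=\lfloor d_{j-1}/d_j\rfloor$ its quotients. The sum of $p+q$ over all subtractions is at most $2\sum_j\kappa_jd_{j-1}$, and $d_{j+2}\le d_j/2$.

For almost every ratio, $\kappa_j\le j^2$ for all large $j$ [10, Theorem 30]. The scales are then summable, and so are the lengths. ■

We now define training vectors in $R^N$. Set $e_0=0$ and

$$\Lambda=10^{37},\quad \Lambda_n=10^{\min(n,37)},\quad\eta=\frac1{15\Lambda},\quad\delta=\frac{\eta^2}{32\Lambda},\quad \psi_n=\Lambda_ne_n-\Lambda_{n^+}e_{n^+}.$$

Fix $\epsilon>0$ with $16\epsilon^2\Lambda(3\Lambda+N)<1$. For each $n\in\{0,\ldots,N\}$, each $\omega\in\{-1,1\}^N$ and each label, take one index $i$, said to be of *type* $n$. Its training vector is any $x_i$ with

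$$x_i=\epsilon y_ih_i,\qquad\|h_i-\psi_n-\eta\omega\|_1<\delta.\tag{5}$$

These conditions define a nonempty open set $\mathcal O$ of training sets. Place the positive indices of type $n$ in the receiver batch of move $n$, and the negative ones in its sender batch. Let indices $1$ and $2$ be of type $0$, with $y_1=1$ and $y_2=-1$.

For the linear kernel and $u=-\frac12\sum_i\alpha_ih_i$, we have

$$y_iv_i=1+2\epsilon^2u^Th_i.\tag{6}$$

The term $\psi_n$ in (5) will pass the largest violation from one type to the next. The term $\eta\omega$ will correct the errors that arise on the way.

**Lemma II.4** *Let $c\in\Omega$, $u^0=0$ and $u^{k+1}=u^k-t_k(h_i+h_j)/2$. Here $(i,j)=(1,2)$ for $k=0$. For $k\ge1$, $i$ and $j$ are any maximizers of $(u^k)^Th$ in the positive and the negative class. Then $i$ and $j$ have type $n_k$, both maxima are nonnegative, and $\|u^k\|_\infty\le4\Lambda Y$, where $Y$ is the current scale.*

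*Proof:* Write $n=n_k$ and $E^k=u^k-t_{k-1}\Lambda_ne_n$, with $E^0=0$. We prove by induction that $\|E^k\|_\infty\le5\eta Y$ at the start of each round, and that throughout the round

$$|E^k_m|\le15\eta Y+\begin{cases}3\Lambda_mY&\text{if }m<\min(n,37),\\0&\text{otherwise.}\end{cases}\tag{7}$$

*Selection.* Suppose (7) holds and $k\ge1$. By Lemma II.3, $Y/4\le t_{k-1}\le3Y$. Hence $\|u^k\|_\infty\le4\Lambda Y$, and the perturbation in (5) changes each $(u^k)^Th_i$ by at most $\eta^2Y/8$. Since $\Lambda_n\ge10$, (7) also gives

$$\Lambda_m|E^k_m|\le Y+3(\Lambda_n/10)^2Y\le0.04\Lambda_n^2Y\quad\text{for all }m.$$

Therefore

$$(u^k)^T\psi_n\ge0.17\Lambda_n^2Y,\qquad(u^k)^T\psi_m\le0.08\Lambda_n^2Y\quad(m\ne n).$$

Comparing indices with the same $\omega$ shows that every maximizer has type $n$. Taking $\omega$ with the signs of $u^k$ shows that the maxima are positive.

If a maximizer has $\omega_mu_m^k<0$, compare it with the index in which $\omega_m$ is reversed. This gives $2\eta|u^k_m|\le\eta^2Y/4$, so $|u_m^k|<\eta t_k$. Consequently $(h_i+h_j)/2=\psi_n+\xi$, where

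$$\|\xi\|_\infty\le2\eta,\qquad \xi_m\operatorname{sign}(u^k_m)\ge\eta/2\ \text{ whenever }|u^k_m|>\eta t_k.\tag{8}$$

Statement (8) also holds for $k=0$.

*Errors within a round.* We have

$$E^{k+1}=E^k+(t_{k-1}-t_k)\Lambda_ne_n-t_k\xi,$$

where the middle term is absent for $k=0$. Since $E^k_m=u^k_m$ for $m\ne n$, (8) yields

$$|E_m^{k+1}|\le\max\big(|E^k_m|-\eta t_k/2,\ 3\eta t_k\big)\quad(m\neq n),\tag{9}$$

$$|E_n^{k+1}|\le|E_n^k|+2\eta t_k+|t_{k-1}-t_k|\Lambda_n.\tag{10}$$

Inequality (9) preserves every upper bound that is at least $9\eta Y$. Each coordinate is subject to (10) at most once per round. There $2\eta t_k\le6\eta Y$, while the last term is at most $3\Lambda_nY$ and vanishes for $n\ge37$. This proves (7).

*The end of a round.* The $M$ idle moves have a common length $Y''\ge Y/4$, which is the next scale. By (7), each $|E_m|$ is at most $\Lambda Y$ before them. During them it obeys (9), except for at most one step in which it grows by at most $2\eta Y''$. So it ends at no more than

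$$\max\big(\Lambda Y+2\eta Y''-(M-1)\eta Y''/2,\ 5\eta Y''\big)=5\eta Y'',$$

because $M-1\ge8\Lambda/\eta$. This completes the induction. ■

At $\alpha=0$, every pair with $y_i=1$ and $y_j=-1$ is a maximal violating pair. Breaking this tie by smallest index gives $(1,2)$.

**Theorem II.5** *For almost every $c\in\Omega$ there is a number $C_0$ with the following property. Take any $C>C_0$, any training set in $\mathcal O$, and the linear kernel. Start SMO at $\alpha^0=0$ with the pair $(1,2)$, and break later ties arbitrarily. Then $g(\alpha^k)\ge2$ for all $k$, and $\alpha^k$ tends to a non-optimal point.*

*Proof:* Let $C_0=\sum_kt_k$, which is finite for almost every $c$ by Lemma II.3. We show by induction that SMO generates a sequence of the kind in Lemma II.4.

Along any such sequence, $\|u^k\|_\infty\le8\Lambda$. Also $\|h_i\|_1\le3\Lambda+N$. By (6) and the choice of $\epsilon$, each $v_i$ has the sign of $y_i$. So for $k\ge1$ the pairs of largest violation, among all pairs, are exactly those allowed in Lemma II.4. They have type $n_k$, as does the prescribed pair for $k=0$.

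Such a pair performs move $n_k$ and increases two components of $\alpha$. No component exceeds $C_0<C$, so the pair is admissible and its largest feasible length is $t_k$. Its violation is still positive at $u^{k+1}$, so SMO takes the full step. This completes the induction.

The maxima in Lemma II.4 are nonnegative, so (6) gives $g(\alpha^k)\ge2$. The iterates increase to some $\bar\alpha$ with all $\bar\alpha_i<C$. The scales tend to zero, so $u^k\to0$ and $v(\bar\alpha)=y$.

The moves $[-,+,0,0,0]$ and $[+,-,0,0,0]$ both occur, so $T_0$ contains both labels. Hence $T_0$ contains a pair that is admissible at $\bar\alpha$ and has violation two. ■

In particular, a stopping test with tolerance below two is never met.

The weight vectors $w^k=\sum_i\beta_i^kx_i$ tend to zero, and this can be made the wrong classifier. Add to $T_0$ another $J$ points of type $0$ with each label. They are never selected. With $w=0$ they cost at least $2JC$ in the primal problem, whereas $w=-e_1/\epsilon$ with zero biases has a total cost independent of $J$. So for large $J$ the optimal $w$ is nonzero.

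### C. What every failure requires

**Lemma II.6** *If SMO fails, then $\alpha^k$ has a limit $\bar\alpha$, and there are $k_0$ and disjoint index sets $R_1,\ldots,R_G$, $G\ge1$, with the following properties.*

1. *From iteration $k_0$ on, every step is full and its pair lies in one $R_\gamma$.*
2. *Each $R_\gamma$ is a disjoint union $A_\gamma\cup B_\gamma$, and $v(\bar\alpha)$ is constant on $A_\gamma$ and on $B_\gamma$.*
3. *For each $\gamma$, three nested constraints active at $\bar\alpha$ cut $R_\gamma$ into four nonempty cells and cut no other $R_{\gamma'}$. The first and last cells each meet both $A_\gamma$ and $B_\gamma$.*
4. *Some $L_m$ and some $U_{m'}$ are finite.*

*Proof:* Since $f(\alpha^k)$ decreases to a value above $f^*$, (4) shows that $g(\alpha^k)$ is bounded away from zero and that $\sum t_k<\infty$. So $\bar\alpha$ exists. A step that is not full has $t_k=g(\alpha^k)/a_{ij}$, so there are only finitely many such steps.

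Put $\bar v=v(\bar\alpha)$. There are finitely many pairs. Hence for large $k$ the selected pair also maximizes $\bar v_i-\bar v_j$ over the pairs admissible at $\alpha^k$, and this maximum is positive. We consider only such $k$.

We use monotone labels, in the manner of Edmonds and Karp [5]. On the batches, draw an arc $m\to m-1$ if $s_m(\alpha^k)<U_m$, and an arc $m-1\to m$ if $s_m(\alpha^k)>L_m$. A pair is admissible exactly when the box allows it and a directed path, possibly of length zero, leads from the sender's batch to the receiver's.

Let $H_k^+(p)$ be the largest $\bar v_i$ such that the box allows $\beta_i$ to increase and the batch of $i$ is reachable from $p$. Let $H_k^-(p)$ be the smallest $\bar v_j$ such that the box allows $\beta_j$ to decrease and $p$ is reachable from the batch of $j$. Empty sets give $-\infty$ and $+\infty$, respectively. Maximality of the selected pair $(i,j)$ implies

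$$H_k^+(p)=\bar v_i>\bar v_j=H_k^-(p)\quad\text{for every batch }p\text{ on its path}.\tag{11}$$

The function $H_k^+$ does not increase along arcs. This remains true after the step, because new arcs join batches of the path. Only $\beta_j$ can newly become able to increase, and $\bar v_j$ is below the label of its batch. Thus $H_{k+1}^+\le H_k^+$, and likewise $H_{k+1}^-\ge H_k^-$.

The labels take finitely many values, so they are eventually constant in $k$. From then on, by (11), no index serves both as a receiver and as a sender.

Choose $k_0$ beyond this time, and so large that every pair used later, and every bound that stops a later step, does so infinitely often. Merge the paths of these pairs whenever they share a batch. This gives disjoint intervals of batches. Let $A_\gamma$ and $B_\gamma$ be the receivers and senders used in the $\gamma$th interval. Properties 1 and 2 follow, the latter from (11).

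A box bound cannot stop a step after $k_0$, since its index could never be used again. Call a nested bound *critical* if it stops such a step. A critical bound is active at $\bar\alpha$ and cuts exactly one $R_\gamma$. It is repeatedly reached and left, so each side of the cut contains a receiver and a sender. Its slack at iteration $k\ge k_0$ is

$$\Big|\sum_{i\in S_m\cap R_\gamma}(\bar\beta_i-\beta_i^k)\Big|,$$

which depends only on the cut.

Suppose that the critical bounds cut $R_\gamma$ in at most two ways. After a step in $R_\gamma$, at most one of these slacks is positive. The next step in $R_\gamma$ must have that slack, say $t$, as its length. Afterwards this slack is zero and the other is $0$ or $t$. So all further steps in $R_\gamma$ have length $t$, contradicting $t_k\to0$. There are therefore three distinct cuts, which proves property 3.

Finally, a step changes all affected $s_m$ in the same direction. A step that leaves a critical upper bound must therefore be stopped by a lower bound, and conversely. This proves property 4. ■

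**Theorem II.7** *SMO converges, however ties are broken, in each of the following cases:*

*(a) $l\le5$ or $r\le2$;*

*(b) all $L_m=-\infty$, or all $U_m=+\infty$;*

*(c) $Q$, $C$, $\alpha^0$ and the finite bounds are rational.*

*Proof:* By property 3, a failure needs $r\ge3$ and $l\ge2+1+1+2$. Case (b) contradicts property 4.

In case (c) all iterates are rational. Let $D$ be a common denominator of $\alpha^{k_0}$, $C$ and the finite bounds. The length of a full step is the slack of a constraint, so by induction every later length is a positive multiple of $1/D$. This contradicts $t_k\to0$. ■

Thus Theorem II.2 is minimal in both $l$ and $r$. Case (b) covers the ordinal regression problem with explicit ordering constraints in [3].

It remains to show that Theorem II.5 depends on singularity. Properties 2 and 3 put more equations on $\bar\alpha$ than it has degrees of freedom. The difficulty is that the first $k_0$ steps depend on $Q$ and might satisfy the extra equations automatically.

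**Theorem II.8** *Fix the labels, the batches, $C$, bounds $L_m,U_m$ none of which is zero, and a feasible $\alpha^0$. The positive definite $Q$ for which some run of SMO fails lie in a countable union of zero sets of nonzero polynomials. In particular, they have Lebesgue measure zero.*

*Proof:* We work with $K$ in place of $Q$. For a failing run, record the first $k_0$ pairs. For each of these steps, record a bound that stopped it, or that it was not full. Record also the sets $A_\gamma,B_\gamma$ and the $3G$ active bounds of Lemma II.6. There are countably many records, so we may fix one.

Replaying the record gives $\beta^{k_0}=b(K)$. Here $b$ is a rational function, defined whenever $a_{ij}\ne0$ for all $i\ne j$, and its entries sum to zero. The limit $\bar\beta$ solves the linear system

$$
\begin{aligned}
&\bar\beta_i=b_i(K)\quad\text{for } i\notin\textstyle\bigcup_\gamma R_\gamma,\\
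&\textstyle\sum_{i\in R_\gamma}\bar\beta_i=\sum_{i\in R_\gamma}b_i(K)\quad\text{for each }\gamma,\\
&\text{the $3G$ recorded bounds hold with equality},\\
&y-K\bar\beta\ \text{ is constant on each }A_\gamma\text{ and each }B_\gamma.
\end{aligned}\tag{12}
$$

So all minors of order $l+1$ of the augmented matrix of (12) vanish at $K$. It suffices to show that they do not all vanish identically. Suppose they do. Then near any symmetric matrix at which $b$ is defined and the coefficient matrix has rank $l$, (12) has a unique solution, continuous in $K$. We construct such a matrix and obtain a contradiction.

Fix $\gamma$ and consider vectors indexed by $R_\gamma$. Let $V$ be the subspace of vectors that sum to zero on $A_\gamma$ and on $B_\gamma$. Let $\Pi$ map a vector to its four cell sums. The map $\Pi$ is onto, and $\Pi V$ has dimension three because the first cell meets both $A_\gamma$ and $B_\gamma$. If $c_1,c_2,c_3$ are the values of the three recorded bounds, in order, put

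$$\hat c=(c_1,\ c_2-c_1,\ c_3-c_2,\ -c_3)\ne0.$$

Choose $\nu\in V$ so that $\nu$ is not a multiple of any $e_i-e_j$ and $\Pi\nu$ is not a multiple of $\hat c$. Choose $\nu',\nu''$ so that they span a complement of $V$ and $\hat c,\Pi\nu,\Pi\nu',\Pi\nu''$ are linearly independent. Generic choices have these properties. With $W_\gamma=\operatorname{span}(\nu,\nu',\nu'')$,

$$\Pi\text{ is injective on }W_\gamma,\qquad\hat c\notin\Pi W_\gamma.\tag{13}$$

Extend $\nu$ to a basis of $V$ and append $\nu',\nu''$. Let $K_\gamma$ be the symmetric matrix whose bilinear form is $\operatorname{diag}(0,1,\ldots,1)$ in this basis. Its null space is spanned by $\nu$. Moreover, $K_\gamma x$ is constant on $A_\gamma$ and on $B_\gamma$ exactly when $x\in W_\gamma$.

Let $K^0$ be block diagonal, with the blocks $K_\gamma$ and an identity block on the remaining indices. For $\tau\in\{1,2\}$, the matrix $\tau K^0$ has $a_{ij}>0$ for all $i\ne j$. At this matrix, a solution of the homogeneous form of (12) vanishes outside the sets $R_\gamma$, has its $\gamma$th block in $W_\gamma$, and has zero cell sums. By (13) it is zero. So the rank is $l$, and (12) has a unique solution $\bar\beta(\tau)$.

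Now let $\nu$, $\Pi$ and $\hat c$ be those of $R_1$, with $\nu$ extended by zeros. For $j\notin R_1$ and small $\mu$, consider the solution $\bar\beta$ at

$$K=\tau K^0+\mu(\nu e_j^T+e_j\nu^T).$$

Since $\nu\in V$, the last line of (12) gives $\nu^Ty=\mu\|\nu\|^2\bar\beta_j$. Taking $\mu=0$ shows that $\nu^Ty=0$. Hence $\bar\beta_j=0$ for $\mu\ne0$, and by continuity also for $\mu=0$.

Thus $\bar\beta(\tau)$ is supported on $R_1$. Its entries sum to zero and it meets the three recorded bounds, so its cell sums are $\hat c$. The vector $x=2\bar\beta(2)-\bar\beta(1)$ therefore has $\Pi x=\hat c$. On the other hand, $K^0x$ is constant on $A_1$ and on $B_1$, so $x\in W_1$. This contradicts (13). ■

For the linear kernel in dimension at least $l$, the map from training sets to $K$ is polynomial and its image contains an open set. So under the hypotheses of Theorem II.8, SMO converges for almost every such training set. Theorem II.5 is possible only because it has more points than dimensions.

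## III. Conclusion

The freedom from assumptions established in [12] extends to two nested constraints, and to any number of one-sided constraints with a common direction. It ends at three general ones, although (2) continues to hold. Restoring the two by two assumption of [11] does not help, since it holds in Theorem II.2 and for almost every training set in $\mathcal O$. For nonzero bounds, failure is exceptional among positive definite matrices, yet it occurs on an open set of low-rank data.

The constants in Theorem II.5 were chosen for a short proof and are enormous. We do not know the smallest dimension in which failure on an open set occurs. It also remains open whether it occurs for the Gaussian kernel with many points in a fixed dimension. Those matrices are positive definite but form a null set, so Theorem II.8 does not decide the question.
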